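# Optimal Random Starting Points for Cyclic Sequences under the Euclidean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed contour becomes an ordinary sequence once a starting point is chosen, but that choice may separate similar contours. We determine how well it can be made under the Euclidean distance. We construct a randomised rule that sees one cyclic sequence of length $m$ at a time and uses a random seed shared by all sequences. For any two inputs, the expected distance between the outputs is $O(\sqrt{\log m})$ times their distance under the best shift. This order is optimal. The same upper bound holds for every finite orthogonal group of order $m$, in any dimension. It follows from a simultaneous coupling of all distributions with at most $k$ atoms in the unit ball, in which expected distances are $O(\sqrt{\log k})$ times the quadratic Wasserstein distance. With real arithmetic and a shared random table, a rule of optimal order can be evaluated to expected relative error $\delta$ in time polynomial in the input size and $1/\delta$.

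**Keywords:** Cyclic Sequences, Starting Point Invariance, Canonicalisation, Couplings, Shape Classification.

## 1 Introduction

Many shape classifiers describe an object by the sequence of features met along its contour. The description should not depend on where the traversal begins, and there are two ways to achieve this.

One is to optimise over all starting points in every comparison. Maes [1] did so for the edit distance, and Palazón, Marzal and Vilar [2] did so for Hidden Markov Models. Each matching or training algorithm then needs its own cyclic version.

The other is to choose a starting point once for each contour, after which any tool for ordinary sequences applies. This option is rejected in [2] because the available choices are unreliable heuristics. Part of the difficulty is intrinsic, since a deterministic choice generally cannot be continuous [3].

How reliable, then, can a starting point be if randomness is allowed? We answer this for the Euclidean distance, with no assumption on the sequences: *the best rule inflates expected distances by a factor $\Theta(\sqrt{\log m})$.*

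Choosing a starting point means choosing one point from the set of $m$ shifts, so that nearby sets receive nearby points. This is a problem of correlated sampling [4,5]. The closest work is that of Li and Anantharam [6]. They couple all distributions on a grid of side $\Delta$ in $\mathbb R^d$ within a factor $O(\sqrt d\log\Delta)$ of the earth mover's distance. For sets of $k$ points, the related embedding of [7] loses $O(\log k\log(d\Delta))$, and constructions that depend on the data being compared lose $\tilde O(\log k)$ [8,9]. No general theorem about the earth mover's distance can reach our bound, because embedding it in $L_1$ costs $\Omega(\log k)$ even for $k$-point sets in the plane [10]. Bi-Lipschitz invariants [11] address a different task: they return a feature vector, whereas we must return a shift of the input.

We take from [6] the idea of sampling scale by scale with shared Poisson processes. We combine it with stochastic localisation [12,13], and charge the scales to a loss of entropy, in the spirit of [8]. The new ingredient is an origin of coordinates that follows the data by feedback. It makes the sensitivities of the different scales square-summable, which produces the square root.

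Sections 2 and 3 give the background and state the problem. Section 4 proves the coupling theorem. Section 5 derives the optimal rules, Section 6 explains how to compute them, and Section 7 concludes.

## 2 Gaussian Observations and Correlated Sampling

We write $|\cdot|$ for the Euclidean norm, $\|U\|=(E|U|^2)^{1/2}$, and $\gamma_\tau$ for the density of $N(0,\tau\,\mathrm{Id})$. The letter $C$ denotes absolute constants. If $X$ has a finitely supported law $\mu$, then $H(\mu)$ is its entropy in nats and $\operatorname{Var}\mu=\|X-EX\|^2$. The distance $W_2(\mu,\nu)$ is the minimum of $\|X_0-X_1\|$ over couplings of $\mu$ and $\nu$.

Let $I$ be a label taking finitely many values with probabilities $p_i$, and let $X=a_I\in\mathbb R^d$. We observe $y(t)=tX+B(t)$, where $B$ is an independent standard Brownian motion. The posterior of $I$ at time $t$ depends only on $y=y(t)$:

$$\pi_i(t,y)\propto p_i\exp\big(\langle a_i,y\rangle-t|a_i|^2/2\big).\tag{1}$$

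Let $E^t$ denote expectation given the observations up to time $t$. The error $\varepsilon(t)=\|X-E^tX\|^2$ is nonincreasing and at most $d/t$. The mutual information between $X$ and $y(t)$ equals $\frac12\int_0^t\varepsilon$ [14]. Hence, if $\mu$ is the law of $X$,

$$\int_0^\infty\varepsilon(t)\,dt\le 2H(\mu).\tag{2}$$

Now let $\mathcal P$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. For a positive probability density $q$, the *winner* is the position $z$ of the point $(z,u)\in\mathcal P$ that minimises $u/q(z)$. The winner has density $q$, and the minimum $w$ is an independent exponential variable of mean one. Given both, the other points form a Poisson process above the graph of $wq$. We need a form of the Poisson matching lemma.

**Lemma 1 ([15]).** *Let $Z,Z'$ be the winners of the same process for $q,q'$, and let $R=q'(Z)/q(Z)-1$. Then $P(Z'\ne Z\mid Z)\le |R|+E|R|$.*

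*Proof:* Put $\lambda=q(Z)/q'(Z)$ and $J=\int(\lambda q'-q)_+$. Given $Z$ and $w$, the number of points that beat $Z$ for $q'$ is Poisson with mean $wJ$. Averaging over $w$ gives $P(Z'\ne Z\mid Z)=J/(1+J)$. This function of $J$ is increasing and subadditive, and $J\le(\lambda-1)_++\int|q'-q|$. So it is at most $(1-1/\lambda)_++\int|q'-q|$. ∎

## 3 Starting Point Rules for Cyclic Sequences

The shift $\sigma(x_1,\dots,x_m)=(x_2,\dots,x_m,x_1)$ is an orthogonal map, whether the features are numbers or vectors. It is therefore natural to consider any finite group $G$ of orthogonal maps of $\mathbb R^d$, with the distance

$$\operatorname{dist}(x,x')=\min_{g\in G}|x-gx'|.$$

**Definition 1.** *A* rule *is a measurable function $\varphi_\omega(x)$ of a random seed $\omega$ and a point $x$, such that $\varphi_\omega(x)\in Gx$ and $\varphi_\omega(gx)=\varphi_\omega(x)$ for all $g\in G$. Its* distortion *is the least $D$ such that*

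$$E|\varphi(x)-\varphi(x')|\le D\operatorname{dist}(x,x')\quad\text{for all }x,x'.$$

The seed is drawn once and used for all inputs. Every seed gives exact invariance and satisfies $|\varphi(x)-\varphi(x')|\ge\operatorname{dist}(x,x')$. The following variant of the obstruction in [3] explains why we use randomness and first moments.

**Lemma 2.** *For shifts of $\mathbb R^m$ with $m\ge3$, and for $p>1$, no rule satisfies $E|\varphi(x)-\varphi(x')|^p\le D^p\operatorname{dist}(x,x')^p$ for all $x,x'$ with $D$ finite. In particular, deterministic rules have infinite distortion.*

*Proof:* Let $x(\alpha)_i=\cos(\alpha+2\pi i/m)$, so that $x(2\pi/m)=\sigma x(0)$. Divide $[0,2\pi/m]$ into $n$ equal steps. The rule applies different shifts at the two ends, so the shift changes during some step. For large $n$, the output moves there by at least a positive constant depending only on $m$. But the assumed inequality bounds the expected sum of the $p$-th powers of all moves by $O(n^{1-p})$. ∎

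**Problem 1.** Determine the least distortion of a rule for cyclic sequences of length $m$.

## 4 Selection with a Moving Origin

We select a point from a distribution by simulating increasingly precise observations of it. Two runs on similar distributions may separate at any step. If observations are expressed in fixed coordinates, a small translation can incur a cost at every scale. We therefore express them relative to a moving origin.

**Definition 2.** *Let $\eta=10^{-4}$ and $T_j=4^j$. The seed consists of independent times $t_j$, uniform on $[T_j,2T_j]$, and independent Poisson processes $\mathcal P_j$, for $j\ge1$. Put $t_0=0$ and $\tau_j=t_j-t_{j-1}$. Given $\mu=\sum_ip_i\delta_{a_i}$, start with $y_0=o_0=o_1=0$ and repeat for $j=1,2,\dots$:*

1. *Form the density $q_j(z)=\sum_i\pi_i(t_{j-1},y_{j-1})\,\gamma_{\tau_j}(z+t_jo_j-y_{j-1}-\tau_ja_i)$.*
2. *Let $Z_j$ be the winner of $\mathcal P_j$ for $q_j$, and put $y_j=Z_j+t_jo_j$.*
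3. *Put $\hat X_j=\sum_i\pi_i(t_j,y_j)a_i$, $\;\beta_j=y_j-t_j\hat X_j$ and $o_{j+1}=o_j-\eta\beta_j/T_j$.*

*The* selected point *is $S(\mu)=\lim_j y_j/t_j$.*

Given the times, $(y_j)$ has the law of $(y(t_j))$, whatever the origins are. Thus $S(\mu)$ has law $\mu$, and $\hat X_j\to S(\mu)$ in $L^2$. On the null event where the limit fails to be an atom, we select the lexicographically first atom. The procedure depends only on $\mu$, and not on how its atoms are labelled.

To compare $\mu$ and $\nu$, let the label $I=(X_0,X_1)$ follow an optimal coupling. Put $V=v_I=X_1-X_0$, and let $\mu_\theta$ be the law of $X=X_0+\theta V$ for $0\le\theta\le1$. Then

$$\|V\|=W_2(\mu,\nu),\qquad H(\mu_\theta)\le H(\mu)+H(\nu),\qquad \operatorname{Var}\mu_\theta\le\operatorname{Var}\mu+\operatorname{Var}\nu.\tag{3}$$

Fix the times and replace the first $N$ winners by a list $z=(z_1,\dots,z_N)$. The quantities of Definition 2 become smooth functions of $(\theta,z)$. A dot denotes the derivative in $\theta$ **with $z$ held fixed**. Define

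$$e_j=\dot o_j,\qquad F_j=-\dot\beta_j/T_j,\qquad \ell_j=\dot q_j(z_j)/q_j(z_j).$$

With $\beta_0=0$, we have $e_0=e_1=F_0=0$ and $e_{j+1}=e_j+\eta F_j$.

Since $\dot y_j=t_je_j$, the derivative of the exponent in (1) is

$$\langle v_i,y_j-t_ja_i\rangle+t_j\langle a_i,e_j\rangle=\langle v_i-e_j,\;y_j-t_ja_i\rangle+\langle e_j,y_j\rangle.\tag{4}$$

For fixed $\mu,\nu,N$, induction using the left side shows that $o_j,y_j,\hat X_j$ and their $\theta$-derivatives are $O(1+|z|)$. It follows that $\ell_j=O(1+|z|^2)$. These bounds are uniform in $\theta$ and the times, and justify the differentiations under integrals below.

We evaluate all these functions at $z_j=y(t_j)-t_jo_j$, in the model of Section 2 for $\mu_\theta$. Conditional expectations also condition on the times, whereas norms average over them. Write $E_j=E^{t_j}$, $\Delta_j=E_j-E_{j-1}$ and $B_j=B(t_j)$. Then $\beta_j=E_jB_j$ is a martingale. Moreover, $e_j$ is determined by the first $j-1$ times and observations.

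**Lemma 3.** *Let $\psi_e(t,y)=\sum_i\pi_i(t,y)\langle v_i-e,y-ta_i\rangle$. Then*

$$\ell_j=\Delta_j\Big[\langle V-e_{j-1},B_j\rangle-\frac{t_j}{\tau_j}\langle e_j-e_{j-1},B_j-B_{j-1}\rangle\Big],\tag{5}$$

$$E_{j-1}[\ell_j\beta_j]=T_j\,(F_j-F_{j-1}/4),\tag{6}$$

$$F_j=\frac{t_j}{T_j}\big(\dot{\hat X}_j-e_j\big)=\frac{t_j}{T_j}\nabla_y\psi_{e_j}(t_j,y_j).\tag{7}$$

*Proof:* The score $\ell_j$ is the posterior mean of the logarithmic derivatives of the summands of $q_j$. By (4), the weight contributes $\langle V-e_{j-1},B_{j-1}\rangle$, plus a term known at step $j-1$. The argument of the Gaussian is $\xi=B_j-B_{j-1}$, with derivative
$$\dot\xi=t_j(e_j-e_{j-1})-\tau_j(V-e_{j-1}).$$
It contributes $-\langle\xi,\dot\xi\rangle/\tau_j$. Adding these and using $E_{j-1}\ell_j=0$ gives (5).

Differentiating the martingale identity $\int\beta_jq_j\,dz_j=\beta_{j-1}$ gives (6).

The first equality in (7) follows from the definition of $\beta_j$. By (4),
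$$\dot{\hat X}_j-e_j=E_j(V-e_j)+\operatorname{Cov}_j\big(X,\langle V-e_j,B_j\rangle\big),$$
where $\operatorname{Cov}_j$ is the posterior covariance. Differentiating $\psi_e$ in $y$ gives the same expression at $e=e_j$. ∎

The origin depends on past noise. The next lemma controls this dependence, provided that a gap is left between the times. Put $\hat V(t)=E^tV$, which is a function of $y(t)$.

**Lemma 4.** *Let $0\le 2r\le u\le t\le t'/2$ be fixed, with $t>0$, and let $\Delta=E^t-E^u$.*

*(a) If $Q$ is determined by the observations up to time $r$, then $\|\Delta\langle Q,B(t)\rangle\|\le\sqrt{2t}\,\|Q\|$.*

*(b) $\|\Delta\langle V-\hat V(r),B(t)\rangle\|\le3\sqrt t\,\|\hat V(t')-\hat V(r)\|$.*

*Proof:* Write $B(t)=b+\zeta$, where $b=0$ if $r=0$, and otherwise

$$b=\frac{uB(r)-rB(u)}{u-r}=\frac{u\,y(r)-r\,y(u)}{u-r},\qquad \zeta=B(t)-B(u)+\frac{u}{u-r}\big(B(u)-B(r)\big).$$

The vector $b$ is known at time $u$. Its covariances with $B(u)$ and $B(t)$ vanish, so it is independent of $(I,B(u),B(t))$. Its variance per coordinate is at most $t$. The vector $\zeta$ involves only increments after time $r$ and has variance at most $2t$ per coordinate.

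Since $\Delta\langle Q,b\rangle=0$, $\zeta$ is independent of $Q$, and $\Delta$ is an orthogonal projection, (a) follows.

For (b), put $U=V-\hat V(r)$. We have $\Delta\langle U,b\rangle=\langle\hat V(t)-\hat V(u),b\rangle$. By independence, its norm is at most $\sqrt t\,\|\hat V(t)-\hat V(u)\|$. Next consider

$$\zeta'=\zeta-\frac{t}{t'-t}\big(B(t')-B(t)\big)=y(t)-b-\frac{t}{t'-t}\big(y(t')-y(t)\big).$$

This vector is known at time $t'$ and has variance at most $3t$ per coordinate. Its covariances with $B(r)$ and $B(t')$ vanish, so it is independent of $\hat V(t')-\hat V(r)$. The increment $B(t')-B(t)$ is independent of $I$ and the past. Therefore

$$E^t\langle U,\zeta\rangle=E^t\langle U,\zeta'\rangle=E^t\langle\hat V(t')-\hat V(r),\zeta'\rangle,$$

and $\|\Delta\langle U,\zeta\rangle\|\le\sqrt{3t}\,\|\hat V(t')-\hat V(r)\|$. We add the two bounds, using that $\hat V$ is a martingale and $1+\sqrt3\le3$. ∎

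We come to the main estimate: the total normalised sensitivity is bounded, however many scales there are.

**Lemma 5.** *For every $\theta$ and $N$,*

$$\sum_{j=1}^N\frac{\|\ell_j\|^2}{T_j}\le C\|V\|^2\qquad\text{and}\qquad\|\dot{\hat X}_N\|\le C\|V\|.$$

*Proof:* For fixed atom positions, all derivatives are linear in the velocities $v_i$, so assume $\|V\|=1$. Put

$$c_j=\frac{\|\ell_j\|}{\sqrt{T_j}},\qquad f_j=\|F_j\|,\qquad c^2=\sum_{j=1}^Nc_j^2,\qquad f^2=\sum_{j=1}^Nf_j^2,\qquad\rho=\|V-e_{N+1}\|.$$

We have $2t_{j-1}\le T_j\le t_j\le2T_j$. We apply Lemma 4 conditionally on the times and then average the squares. Let $M_j=\Delta_j\langle V-e_{j-1},B_j\rangle$. Since $t_j^2/\tau_j\le4T_j$, identity (5) gives

$$\|\ell_j-M_j\|\le2\eta\sqrt{T_j}\,f_{j-1}.\tag{8}$$

*Step 1: the scores control the feedback.* Fix $j$. For $u\ge t_{j-1}$, the process
$$\Psi(u)=\psi_{e_j}(u,y(u))=E^u\langle V-e_j,B(u)\rangle$$
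is a square-integrable martingale. By Itô's formula, its quadratic variation grows at rate $|\nabla_y\psi_{e_j}(u,y(u))|^2$. The time $t_j$ is uniform on $[T_j,2T_j]$ and independent of $e_j$ and the path $y$. Hence (7) yields

$$f_j^2\le\frac4{T_j}\int_{T_j}^{2T_j}\|\nabla_y\psi_{e_j}(u,y(u))\|^2\,du=\frac4{T_j}\|\Psi(2T_j)-\Psi(T_j)\|^2.\tag{9}$$

We bound the right side in two ways. First, $\|\langle V,B(2T_j)\rangle\|=\sqrt{2T_j}$, and Lemma 4(a) applies to $e_j$ with $r=t_{j-1}$ and $u=T_j$. Thus

$$f_j\le3+4\|e_j\|.\tag{10}$$

Second, split the increment at $t_j$. As $2T_j\le t_{j+1}$, we have $\|\Psi(2T_j)-\Psi(t_j)\|\le\|M_{j+1}\|$. Writing $e_j=e_{j-1}+\eta F_{j-1}$ and applying Lemma 4(a) to $F_{j-1}$ gives
$$\|\Psi(t_j)-\Psi(T_j)\|\le\|M_j\|+2\eta\sqrt{T_j}\,f_{j-1}.$$
Together with (8) and (9), this shows

$$f_j\le4c_{j+1}+2c_j+8\eta(f_j+f_{j-1}).\tag{11}$$

Use (11) for $j<N$, and (10) for $j=N$ with $\|e_N\|\le1+\rho+\eta f$. We obtain $f\le6c+7+4\rho+20\eta f$, and therefore

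$$f\le14(1+c+\rho).\tag{12}$$

*Step 2: the scores are paid for by a decrease of $\|V-e_j\|^2$.* Put $t_{-1}=0$, $\hat V_j=\hat V(t_j)$ and $h_j=\|\hat V_{j+1}-\hat V_{j-2}\|$. Martingale increments are orthogonal, so $\sum_jh_j^2\le3$. With $U_j=\hat V_{j-2}-e_{j-1}$,

$$M_j=\langle U_j,\beta_j-\beta_{j-1}\rangle+\Delta_j\langle V-\hat V_{j-2},B_j\rangle.$$

By Lemma 4(b), applied to $t_{j-2},t_{j-1},t_j,t_{j+1}$, the last term has norm at most $5\sqrt{T_j}\,h_j$. Multiply by $\ell_j/T_j$ and take expectations. Using (6), (8) and $E_{j-1}\ell_j=0$, we get

$$c_j^2\le E\langle U_j,F_j-F_{j-1}/4\rangle+c_j(5h_j+2\eta f_{j-1}).\tag{13}$$

Let $\alpha_j=E\langle V-e_j,F_j\rangle=E\langle\hat V_j-e_j,F_j\rangle$, so that $\alpha_0=0$. By the Cauchy–Schwarz inequality,

$$E\langle U_j,F_j\rangle\le\alpha_j+f_j(h_j+\eta f_{j-1}),\qquad E\langle U_j,F_{j-1}\rangle\ge\alpha_{j-1}-f_{j-1}h_j.$$

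The update of the origin gives
$$\|V-e_{j+1}\|^2=\|V-e_j\|^2-2\eta\alpha_j+\eta^2f_j^2.$$
Hence $2\eta\sum_{j\le N}\alpha_j=1-\rho^2+\eta^2f^2$. Also $\alpha_N\le(\rho+\eta f)f$. When we sum (13), the $\alpha$ terms add up to $\frac34\sum_{j\le N}\alpha_j+\frac14\alpha_N$. Consequently

$$c^2+\frac{3\rho^2}{8\eta}\le\frac3{8\eta}+2\eta f^2+\frac{\rho f}4+2\eta cf+3f+9c.$$

*Step 3: combining the estimates.* Using $\rho f/4\le\rho^2/(8\eta)+\eta f^2/8$ and $2cf\le c^2+f^2$, we find

$$c^2+\frac{\rho^2}{4\eta}\le\frac3{8\eta}+4\eta f^2+\eta c^2+3f+9c.$$

Let $s^2=c^2+\rho^2$. By (12), $f^2\le588(1+s^2)$ and $3f+9c\le42+67s$. With $\eta=10^{-4}$, it follows that

$$s^2\le3792+\tfrac14(1+s^2)+67s,$$

so $s\le130$. Thus $c$, $\rho$ and $f$ are bounded by absolute constants. Finally, (7) gives $\|\dot{\hat X}_N\|\le\|e_N\|+f_N\le C$. ∎

**Theorem 1.** *In every dimension, the points $S(\mu)$, all defined from the same seed, have law $\mu$ and satisfy*

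$$E|S(\mu)-S(\nu)|\le C\sqrt{1+H(\mu)+H(\nu)+\operatorname{Var}\mu+\operatorname{Var}\nu}\;\,W_2(\mu,\nu)$$

*for all finitely supported $\mu,\nu$. For distributions with at most $k\ge2$ atoms in the unit ball, the factor is $O(\sqrt{\log k})$.*

*Proof:* Let $K$ be the quantity under the square root. For $\mu_\theta$, put $\varepsilon_j=\|X-\hat X_j\|^2$, where $\hat X_0=EX$. For $j\ge2$, monotonicity gives $T_j\varepsilon_{j-1}\le\frac{16}3\int_{T_{j-2}}^{T_{j-1}}\varepsilon$. By (2) and (3),

$$\sum_{j\ge1}T_j\varepsilon_{j-1}\le4\operatorname{Var}\mu_\theta+\tfrac{32}3H(\mu_\theta)\le11K.\tag{14}$$

Run $N$ steps on $\mu_\theta$ and $\mu_{\theta'}$ with the same seed, marking the second run with primes. Let $A_j$ be the event that the winners first differ at step $j$. On $A_j$ we use

$$|\hat X_N-\hat X_N'|\le|\hat X_N-\hat X_{j-1}|+|\hat X_{j-1}-\hat X'_{j-1}|+|\hat X'_{j-1}-\hat X'_N|.\tag{15}$$

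Condition on the times and $\mathcal P_1,\dots,\mathcal P_j$. The later processes are independent of these, so the first run continues with its usual conditional law. By Jensen's inequality, the first term has conditional mean at most $g_j=E_j|X-\hat X_{j-1}|$. Note that $\|g_j\|^2\le\varepsilon_{j-1}$.

Let $R_j=q_j^{\theta'}/q_j^{\theta}-1$, with both densities evaluated on the winners of the first run. Apply Lemma 1 conditionally on the past, on the event that the earlier winners agree, and then drop that event. This gives

$$E\big[|\hat X_N-\hat X_{j-1}|;A_j\big]\le E\big[g_j\,(|R_j|+E_{j-1}|R_j|)\big]\le2\sqrt{\varepsilon_{j-1}}\,\|R_j\|.$$

In the same way, $P(A_j)\le2\|R_j\|$.

Let $\theta$ and $\theta'$ tend to a common value $\theta_0$, and put $h=|\theta-\theta'|$. For a constant $L$ depending on $\mu,\nu,N$, our growth bounds give
$$|R_j|/h\le L(1+|Z|^2)\exp\big(Lh(1+|Z|^2)\big),\qquad |Z|\le L\big(1+\max_{l\le N}|B_l|\big).$$
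By dominated convergence, $\|R_j\|/h$ tends to the value of $\|\ell_j\|$ at $\theta_0$. The Cauchy–Schwarz inequality, (14) and Lemma 5 now bound the total contribution of the first terms of (15) by $Ch\sqrt K\,\|V\|+o(h)$.

The third terms obey the same bound by symmetry. Each middle term is $O(h)(1+|Z|)$ on an event whose probability tends to zero, so it contributes $o(h)$. The event that all $N$ winners agree contributes at most $h\|\dot{\hat X}_N\|+o(h)\le Ch\|V\|+o(h)$.

The curve $\theta\mapsto\hat X_N$ in $L^1$ therefore has pointwise Lipschitz constant at most $C\sqrt K\,\|V\|$ everywhere on $[0,1]$. Its endpoints are at most that far apart. The bound does not depend on $N$, and we let $N\to\infty$. ∎

## 5 Optimal Rules for Cyclic Sequences

We can now solve Problem 1. The lower bound uses noise sensitivity, as Khot and Naor [16] did for quotients of the Hamming cube. A group of order $m$ acts *regularly* on $\mathbb R^m$ if the coordinates are indexed by the group and permuted by left multiplication. Cyclic shifts are an example.

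**Theorem 2.** *Let $G$ be a group of $m\ge2$ orthogonal maps of $\mathbb R^d$.*

*(i) There is a rule of distortion at most $C\sqrt{\ln m}$.*

*(ii) If $G$ acts regularly, every rule has distortion at least $\sqrt{\ln m}/C$.*

*In particular, the optimal distortion for real cyclic sequences of length $m$ is $\Theta(\sqrt{\log m})$.*

*Proof:* (i) For a unit vector $x$, let $\mu_x$ be the law of $gx$ with $g$ uniform in $G$. It depends only on the orbit, has entropy at most $\ln m$, and has variance at most $1$. Applying the same random element to two closest representatives shows that $W_2(\mu_x,\mu_{x'})\le\operatorname{dist}(x,x')$. By Theorem 1, $x\mapsto S(\mu_x)$ has the required distortion on the unit sphere.

Extend it by $\varphi(x)=|x|\,S(\mu_{x/|x|})$ and $\varphi(0)=0$. For unit vectors $a,a'$ and $0\le r\le r'$,
$$|ra-r'a'|^2=(r'-r)^2+rr'|a-a'|^2.$$
Thus both $r'-r$ and $r\operatorname{dist}(a,a')$ are at most $\operatorname{dist}(ra,r'a')$. By the triangle inequality, the extension increases the distortion by at most one.

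(ii) Distortion is always at least one, so assume $m$ is large. Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^m$. Put $\lambda=1-1/\ln m$ and $Y=\lambda X+\sqrt{1-\lambda^2}\,X'$. Then $E\operatorname{dist}(X,Y)\le\sqrt{2m/\ln m}$.

Fix the seed. Up to null sets, the sets $A_g=\{x:\varphi(x)=gx\}$ partition $\mathbb R^m$. They are images of one another under $G$, so each has Gaussian measure $1/m$. Gaussian hypercontractivity [17] gives $P(X\in A,\,Y\in A)\le P(X\in A)^{2/(1+\lambda)}$ for measurable $A$. The probability that $X$ and $Y$ receive the same element is therefore at most

$$m^{-(1-\lambda)/(1+\lambda)}\le e^{-1/2}.$$

An element $g\ne1$ fixes no coordinate, so $E|X-gY|^2=2m$. Moreover, $|X-gY|$ is a 2-Lipschitz function of $(X,X')$. Gaussian concentration and a union bound give $\min_{g\ne1}|X-gY|\ge\sqrt m$ with probability $1-o(1)$.

Hence $E|\varphi(X)-\varphi(Y)|\ge(1-e^{-1/2}-o(1))\sqrt m$ for every seed. Averaging over the seed shows that the distortion is at least $\frac14\sqrt{\ln m}$ for large $m$. ∎

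By (ii), the factor $\sqrt{\log k}$ in Theorem 1 is also optimal. The upper bound remains valid when position and orientation are normalised together with the starting point.

**Corollary 1.** *For planar contours $x\in\mathbb C^m$, $m\ge2$, there is a rule of distortion $O(\sqrt{\log m})$ for the group generated by translations, rotations and cyclic shifts.*

*Proof:* Centring removes translations. We then use the standard invariant $\Gamma(x)=xx^*/|x|$, with $\Gamma(0)=0$ (see [11]). If $\kappa=|\langle x,x'\rangle|/(|x||x'|)$, then

$$\min_{|\lambda|=1}|x-\lambda x'|^2=(|x|-|x'|)^2+2|x||x'|(1-\kappa).$$

The squared Frobenius distance between $\Gamma(x)$ and $\Gamma(x')$ is the same expression with $\kappa^2$ in place of $\kappa$. The two distances thus agree within a factor $\sqrt2$. Shifts act orthogonally on Hermitian matrices, compatibly with $\Gamma$. Applying Theorem 2(i) to $\Gamma(x)$ selects a shift $w$ of $x$, up to rotation, with distortion $O(\sqrt{\log m})$.

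Now rotate $w$ so that $\langle w,\xi\rangle>0$, where $\xi$ is an independent standard complex Gaussian vector in the seed. For nonzero, optimally rotated $w,w'$, the outputs differ by at most

$$|w-w'|+2|w|\,\frac{|\langle w-w',\xi\rangle|}{|\langle w,\xi\rangle|}.$$

A standard complex Gaussian has finite absolute moments of orders $3$ and $-3/2$. Hölder's inequality bounds the expectation by $C|w-w'|$. The case of a zero vector is immediate. ∎

## 6 Computing the Starting Point

Definition 2 uses infinitely many steps and infinite Poisson processes. A Gaussian projection, as in the Johnson–Lindenstrauss lemma [18], allows an efficient truncation. We count operations on real numbers, including elementary functions and accesses to a shared random table.

**Theorem 3.** *Let $G$ be a group of $m\ge2$ orthogonal maps of $\mathbb R^d$. There is a rule $\varphi$ of distortion $O(\sqrt{\log m})$ with the following property. For each $0<\delta<1/2$, a rule $\tilde\varphi$ on the same seed satisfies $E|\tilde\varphi(x)-\varphi(x)|\le\delta|x|$, and is computed from the orbit of $x$ in $O(md\log m)+(m/\delta)^{O(1)}$ expected operations.*

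*Proof:* As before, it suffices to treat unit vectors. Let $p=\lceil2\ln m\rceil+8$, and add to the seed a $p\times d$ matrix $\Pi$ of independent $N(0,1/p)$ entries. Let $\varphi(x)$ be the orbit point whose projection is $S(\Pi\mu_x)$. It is almost surely unique; ties here and below are broken lexicographically.

For two orbits, let $\kappa$ be the largest ratio $|a-a'|/|\Pi a-\Pi a'|$ over distinct points, one from each. The lower tail bound for $\chi^2_p$ gives
$$P(\kappa>\lambda)\le m^2(e/\lambda^2)^{p/2}\le(e^3/\lambda^2)^{p/2},$$
so $E\kappa^4\le C$. Also $E(\operatorname{Var}\Pi\mu_x)^2\le3$ and $E\,W_2(\Pi\mu_x,\Pi\mu_{x'})^2\le\operatorname{dist}(x,x')^2$. Apply Theorem 1 given $\Pi$, and then Hölder's inequality with exponents $4,4,2$. The distortion is $O(\sqrt{\log m})$.

Stop after $N$ steps and return the orbit point whose projection is nearest to $y_N/t_N$. Given $\Pi$ and the times, $y_N/t_N-S(\Pi\mu_x)$ has law $N(0,\mathrm{Id}/t_N)$. The expected error is therefore at most $2E\kappa\sqrt{p/T_N}$, with $\kappa$ taken within the orbit. This is at most $\delta/2$ for some $N=O(\log(p/\delta))$.

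It remains to find the winners. Store $\mathcal P_j$ by cubes of side $\sqrt{\tau_j}$, listing the points of each cube by increasing height $u$. Put $w=\ln(8N/\delta)$. The density $q_j$ is a mixture of at most $m$ Gaussians of variance $\tau_j$. Except with probability $2e^{-w}$, its winner lies within $(\sqrt p+\sqrt{2w})\sqrt{\tau_j}$ of a centre and has height at most $w(2\pi\tau_j)^{-p/2}$.

Inspect only the cubes meeting those balls, up to that height. By comparing volumes, there are at most $m\,2^{O(p)}e^{w/4}$ such cubes. Each holds at most $w$ candidates in expectation, which gives the stated cost. If there is no candidate, return the lexicographically first orbit point. Some winner is missed with probability at most $\delta/4$, and this adds at most $\delta/2$ to the expected error. Every step depends only on the orbit, so $\tilde\varphi$ is exactly invariant. ∎

## 7 Conclusions

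Under the Euclidean distance, a starting point can be chosen for each contour separately, with a guarantee for every pair of contours. Shared randomness is necessary for $m\ge3$, and the optimal loss in expectation is $\Theta(\sqrt{\log m})$. The upper bound extends to all finite orthogonal symmetries and to the joint normalisation of position, orientation and starting point.

The results are theoretical. The constants and the exponent of the running time have not been optimised, and we report no experiments. We make no claim for elastic dissimilarities such as Dynamic Time Warping or the cyclic Viterbi score of [2].
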